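# A continuum of Lovász bounds for quantum zero-error source-channel coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stahlke proved that the quantum Lovász number is monotone under entanglement assisted homomorphisms of non-commutative graphs. He deduced a bound on the cost rate of zero-error source-channel coding, for sources whose loop space contains the identity. We embed this number in an explicit family $\theta_{q,\alpha}$, with $1\le q\le\infty$ and $1\le\alpha\le2$, of additive and multiplicative homomorphism monotones. All of them equal the Lovász number on classical graphs, and those with $\alpha=2$ remain monotone under entanglement assistance. The family bounds the cost rate of every finite-dimensional source, with no condition on the loop space.

For each $q$ we give a channel whose entanglement assisted zero-error capacity equals $\log\theta_{q,2}$ and is less than $\log\theta_{p,2}$ for all $p\ne q$. For $1<q<\infty$, its quantum Lovász number and its no-signalling assisted capacity can both be made arbitrarily large. The member with $\alpha=1$ is a semidefinite program that never exceeds the quantum Lovász number. It shows that a random non-commutative graph of density $1/2$ on $\mathbb C^n$ has, with high probability, unassisted zero-error capacity $O(1)$. The quantum Lovász bound for such a graph is at least $\log n-O(1)$.

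## I. Introduction

In quantum source-channel coding, Alice and Bob hold shares of a state emitted by a source. Alice uses a noisy quantum channel so that Bob can recover the input of the source without error. Stahlke [1] attached a non-commutative graph $S$ to the source and another, $T$, to the channel. He showed that the task is possible exactly when there is a homomorphism $S\to T$, or an entanglement assisted homomorphism $S\xrightarrow{*}T$ if entanglement is free.

His main theorem concerns the quantum Lovász number $\bar\vartheta$ of Duan, Severini and Winter [2]:
$$S\xrightarrow{*}T\implies\bar\vartheta(S)\le\bar\vartheta(T).\tag{1}$$
It follows that block codes need at least $\log\bar\vartheta(S)/\log\bar\vartheta(T)$ channel uses per source instance, provided that the loop space $S_0$ of the source contains the identity [1, Theorems 19 and 24].

We write $\bar\vartheta(S)$ as the least norm of a map that dominates the identity channel and vanishes on $S$, and we then vary the norm. This gives parameters $\theta_{q,\alpha}$. We abbreviate $\theta_q=\theta_{q,2}$ and $\theta_\Gamma=\theta_{q,1}$; the latter does not depend on $q$. The theorem of [1] is the case $\theta_\infty=\bar\vartheta$, and the other members improve it in three ways.

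- **With entanglement.** Implication (1) holds for every $\theta_q$ (Theorem 6). For each $q$ there is a channel on which $\theta_q$ is tight and no other $\theta_p$ is. For $q<\infty$ the cost rate bound improves by an unbounded factor (Theorem 12).
- **For all sources.** The hypothesis $I\in S_0$ is removed. Our bound contains that of [1] when the hypothesis holds, and it is positive whenever $S\ne0$ (Theorem 10).
- **Without entanglement.** The semidefinite program $\theta_\Gamma$ is a multiplicative monotone with $\theta_\Gamma\le\bar\vartheta$. On random graphs of density $1/2$ on $\mathbb C^n$, it is smaller by a factor of order $n$, which is the largest order possible (Theorems 13 and 15).

Sections II and III set up the graphs and the norms. Section IV proves monotonicity, and Section V treats block codes. Sections VI and VII compare the new bounds with earlier ones, with and without entanglement. Section VIII lists open questions.

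### A. Relation to prior work

The normalized, additive and multiplicative monotones form the *asymptotic spectrum* of non-commutative graphs, which has assisted and unassisted versions [4], [5]. To our knowledge, $\bar\vartheta$ was the only explicit extension of the Lovász number [3] known to lie in either version. Vrana [5] proved non-constructively that the unassisted spectrum contains, for each $\alpha\ge1$, an extension with value $n^\alpha$ on the noiseless quantum channel of dimension $n$. We construct such extensions for $1\le\alpha\le2$.

Stahlke asked for a monotone extension with value $n$ on that channel [1, Section V]. The parameter $\hat\theta$ of Boreland, Todorov and Winter [6] is one. It is submultiplicative, but as far as we know it has not been shown to be multiplicative or efficiently computable. Our $\theta_\Gamma$ is both, and it never exceeds $\hat\theta$ or the complexity bounds of [7]. On dense random graphs it also beats the Haemers bound of Gribling and Li [8].

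The endpoint $\theta_1$ is not a new quantity. It is the CP-index of Araiza, Griffin and Sinclair [9], who proved that it is multiplicative and extends the Lovász number. They asked whether it always equals $\bar\vartheta$. Theorem 12 shows that it does not.

Wang and Duan [10] showed that $\bar\vartheta$ need not be tight for the entanglement assisted capacity of a quantum channel. They used the no-signalling assisted capacity, for which Li and Li [11] have since given sharper bounds. No bound on that capacity can detect the gaps of Theorem 12 for $1<q<\infty$.

For classical graphs, Mghirbi and Douglas [12] found a continuum of entanglement assisted monotones above the Lovász number. Li [13] found capacity bounds that can lie below it. Our results are complementary: on classical graphs all our parameters equal the Lovász number, so we claim no improvement there.

Several tools are borrowed. The norms $\nu_q$ below are Pisier's regular norms [14]. Partial transposes give multiplicative bounds in the work of Montanaro on random channels [15] and of Wang, Xie and Duan on classical capacity [16]. We prove multiplicativity by tensoring primal and dual solutions, as in [2], [3], [9].

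## II. Non-commutative graphs and erasers

All Hilbert spaces, including those of entanglement resources, are finite-dimensional. Logarithms are base 2. We write $e_{ij}=|i\rangle\langle j|$, and $\|\cdot\|_q$ for the Schatten norm, with $\|\cdot\|=\|\cdot\|_\infty$ and $1/q+1/q'=1$.

We recall the framework of [1]. A *graph* is a subspace $S=S^\dagger\subseteq\mathcal L(A)$ of trace-free operators. A loop-free classical graph $G$ gives $\operatorname{span}\{e_{xy}:x\sim y\}$. The complete graphs on $\mathbb C^n$ are $K_n=\operatorname{span}\{e_{ij}:i\ne j\}$ and $Q_n=(\mathbb CI)^\perp$.

For $T\subseteq\mathcal L(B)$, we write $S\to T$ if some isometry $J:A\to B\otimes C$ satisfies $JSJ^\dagger\subseteq T\otimes\mathcal L(C)$. We write $S\xrightarrow{*}T$ if $S\otimes\Lambda\to T$ for some $\Lambda\succ0$.

A channel with Kraus operators $N_i$ has graph $T=\operatorname{span}\{N_i^\dagger N_j\}^\perp$, and every graph arises in this way [17]. A source is an isometry $J:\mathbb C^r\to A\otimes B\otimes C$, with $A$ held by Alice and $B$ by Bob. Its graph and loop space are
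$$S=\operatorname{Tr}_{BC}\{\mathcal L(C)JRJ^\dagger\},\qquad S_0=\operatorname{Tr}_{BC}\{\mathcal L(C)JR^\perp J^\dagger\}.\tag{2}$$
Here $R=K_r$ if Bob must identify a basis input, and $R=Q_r$ if he must recover an arbitrary input state.

The disjunctive product, strong product and join are
$$\begin{aligned}
S*S'&=(S^\perp\otimes S'^\perp)^\perp,\\
(S,S_0)\boxtimes(S',S_0')&=(S\otimes S'+S_0\otimes S'+S\otimes S_0',\ S_0\otimes S_0'),\\
S\vee S'&=(S^\perp\oplus S'^\perp)^\perp.
\end{aligned}$$
Let $S_m$ be the first component of $(S,S_0)^{\boxtimes m}$. By [1, Theorem 23], $m$ source instances can be sent with $n$ channel uses if and only if $S_m\to T^{*n}$. With free entanglement the condition is $S_m\xrightarrow{*}T^{*n}$. The *cost rate* is the infimum of the achievable ratios $n/m$. The zero-error capacity is
$$C_0(T)=\lim_{n\to\infty}\tfrac1n\log\max\{k:K_k\to T^{*n}\},$$
and $C_0^*(T)$ is defined in the same way using $\xrightarrow{*}$.

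A *superoperator on $A$* is a linear map $\mathcal M:\mathcal L(A)\to\mathcal L(A)$. Its Choi matrix is $\sum_{ij}\mathcal M(e_{ij})\otimes e_{ij}$, its adjoint is $\mathcal M^*$, and its trace as a linear map is $\operatorname{tr}\mathcal M$. We write $\mathcal M\succeq\mathcal M'$ if the difference is completely positive, and we put $\mathcal D(X)=\operatorname{Tr}(X)I$.

If $\mathcal M$ has Kraus operators $a_k$, then $\operatorname{tr}\mathcal M=\sum_k|\operatorname{Tr}a_k|^2\ge0$. Applying Cauchy–Schwarz to the Choi matrix also gives
$$\sum_kc_ka_k=I\implies\Big(\sum_k|c_k|^2\Big)\mathcal M\succeq\mathrm{id}.\tag{3}$$

**Definition 1.** An *eraser* of a graph $S$ is a superoperator $\mathcal E\succeq\mathrm{id}$ with $\mathcal E(S)=0$.

Every graph on $\mathbb C^n$ has the eraser $n\mathcal D$.

The number $\bar\vartheta(S)$ is the minimum of $\|\operatorname{Tr}_AY\|$ over $Y\in S^\perp\otimes\mathcal L(A')$ with $Y\succeq\sum_{ij}e_{ij}\otimes e_{ij}$, where $A'$ is a copy of $A$. Put $\mathcal E(X)=(\operatorname{Tr}_A[(X\otimes I)Y])^T$. Up to the order of the factors, its Choi matrix is $Y^T$. Feasible $Y$ therefore correspond to erasers, and
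$$\bar\vartheta(S)=\min\{\|\mathcal E(I)\|:\mathcal E\text{ is an eraser of }S\}.\tag{4}$$

## III. Norms on superoperators

We isolate the properties of the norm in (4) that the proofs will need. For an isometry $J:A\to B\otimes C$ and a superoperator $\mathcal M$ on $B$, put
$$\mathcal M^J(X)=J^\dagger(\mathcal M\otimes\mathrm{id}_C)(JXJ^\dagger)J.$$
Also put $\mathcal M^\#(X)=\mathcal M(X^\dagger)^\dagger$. On block operators, put $(\mathcal M\oplus\mathcal M')(X)=\mathcal M(X_{11})\oplus\mathcal M'(X_{22})$.

**Definition 2.** Let $\nu$ assign to each $A$ a norm on the superoperators on $A$, with dual norm $\nu^\circ(\mathcal Z)=\max\{|\operatorname{tr}(\mathcal M\mathcal Z)|:\nu(\mathcal M)\le1\}$. We call $\nu$ *admissible* if:

- (N1) $\nu(\mathcal M^J)\le\nu(\mathcal M)$;
- (N2) both $\nu$ and $\nu^\circ$ are submultiplicative under tensor products;
- (N3) $\nu(\mathcal M\oplus\mathcal M')\le\max\{\nu(\mathcal M),\nu(\mathcal M')\}$;
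- (N4) $\nu(\mathcal M^\#)=\nu(\mathcal M)$.

For $\mathcal M(X)=\sum_ka_kXb_k$, let $\mathcal M^\top(X)=\sum_kb_kXa_k$. Let $F$ be the swap on $A\otimes A$. We start from three norms:
$$\begin{aligned}
\nu_\infty(\mathcal M)&=\sup_r\|\mathcal M\otimes\mathrm{id}_r\|_{\infty\to\infty},\\
\nu_1(\mathcal M)&=\nu_\infty(\mathcal M^\top),\\
\nu_\Gamma(\mathcal M)&=\|(\mathcal M\otimes\mathrm{id})(F)\|=\Big\|\sum_ka_k\otimes b_k\Big\|.
\end{aligned}$$
These are the completely bounded norm, the diamond norm, and the norm of the partially transposed Choi matrix. The last equality follows from $(a\otimes I)F(b\otimes I)=(a\otimes b)F$.

We join them by complex interpolation. Let $\mu_0,\mu_1$ be norms on a finite-dimensional complex space. For $0<t<1$, define
$$[\mu_0,\mu_1]_t(x)=\inf_f\max_{j=0,1}\sup_{y\in\mathbb R}\mu_j(f(j+iy)).$$
Here $f$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$, is analytic inside it, and satisfies $f(t)=x$. At $t=0,1$ we take $\mu_0,\mu_1$ themselves. We use three standard facts [18, Chapter 4]:

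- (I1) $[\mu_0,\mu_1]_t\le\mu_0^{1-t}\mu_1^t$.
- (I2) A seminorm bounded by both $c_0\mu_0$ and $c_1\mu_1$ is bounded by $c_0^{1-t}c_1^t[\mu_0,\mu_1]_t$.
- (I3) The dual of $[\mu_0,\mu_1]_t$ is $[\mu_0^\circ,\mu_1^\circ]_t$.

For $1\le q\le\infty$ and $1\le\alpha\le2$, define
$$\nu_q=[\nu_\infty,\nu_1]_{1/q},\qquad\nu_{q,\alpha}=[\nu_\Gamma,\nu_q]_{\alpha-1}.$$
We have $\nu_\Gamma\le\nu_\infty$ because $\|F\|=1$. We have $\nu_\Gamma\le\nu_1$ because $\nu_\Gamma(\mathcal M^\top)=\nu_\Gamma(\mathcal M)$. Facts (I1) and (I2) then give
$$\nu_\Gamma\le\nu_{q,\alpha}\le\nu_q\le\max\{\nu_1,\nu_\infty\}.\tag{5}$$

**Lemma 3.** Every $\nu_{q,\alpha}$ is admissible.

*Proof.* For $\nu_\infty$, the conditions not involving the dual are standard properties of the completely bounded norm. Its dual unit ball is the closed convex hull of the functionals $\mathcal M\mapsto\langle u|(\mathcal M\otimes\mathrm{id}_r)(X)|v\rangle$ with $\|X\|,\|u\|,\|v\|\le1$. A tensor product of two such functionals has the same form, which proves the dual half of (N2).

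The map $\top$ commutes with the four operations in Definition 2 and preserves $\operatorname{tr}(\mathcal M\mathcal Z)$. Hence $\nu_1$ is admissible too.

For $\nu_\Gamma$, write $\widehat{\mathcal M}=\sum_ka_k\otimes b_k$. Then
$$\widehat{\mathcal M^J}=(J\otimes J)^\dagger(\widehat{\mathcal M}\otimes I_{CC})(J\otimes J),$$
which gives (N1). The operators attached to $\mathcal M\otimes\mathcal M'$, $\mathcal M\oplus\mathcal M'$ and $\mathcal M^\#$ are, respectively,
$$\widehat{\mathcal M}\otimes\widehat{\mathcal M'},\qquad\widehat{\mathcal M}\oplus\widehat{\mathcal M'}\oplus0,\qquad F\widehat{\mathcal M}^\dagger F.$$
The dual ball is generated by the functionals $\langle u|\widehat{\mathcal M}|v\rangle$ with unit vectors $u,v$. These are again closed under tensor products, so $\nu_\Gamma$ is admissible.

Finally, interpolation preserves admissibility. Given analytic functions $f,f'$ as above, use $f(z)^J$, $f(z)\otimes f'(z)$, $f(z)\oplus f'(z)$ and $f(\bar z)^\#$ for the four conditions. By (I3), the tensor product argument also applies to the dual norm. ∎

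On completely positive maps, $\nu_q$ has a simpler description. This is due to Pisier [14]; we include a proof.

**Lemma 4.** If $\mathcal M\succeq0$, then $\nu_q(\mathcal M)=\|\mathcal M\|_{q\to q}$.

*Proof.* For $q=\infty$ both sides equal $\|\mathcal M(I)\|$, and for $q=1$ both equal $\|\mathcal M^*(I)\|$. Let $t=1/q\in(0,1)$. Since $\|\cdot\|_q=[\|\cdot\|_\infty,\|\cdot\|_1]_t$, interpolating the bilinear map $(\mathcal M,X)\mapsto\mathcal M(X)$ gives $\|\mathcal M\|_{q\to q}\le\nu_q(\mathcal M)$.

For the converse we may, by continuity, assume $\mathcal M\succeq\epsilon\mathcal D$ with $\epsilon>0$. Let density operators $\rho,\sigma$ maximize $\operatorname{Tr}[\sigma^{1-t}\mathcal M(\rho^t)]$. The maximum $\lambda$ is at most $\|\mathcal M\|_{q\to q}$. The equality case of Hölder's inequality gives
$$\mathcal M(\rho^t)=\lambda\sigma^t,\qquad\mathcal M^*(\sigma^{1-t})=\lambda\rho^{1-t}.$$
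In particular $\rho,\sigma\succ0$. Define
$$f(z)(X)=\sigma^{(z-t)/2}\,\mathcal M\big(\rho^{(t-z)/2}X\rho^{(t-z)/2}\big)\,\sigma^{(z-t)/2}.$$
Then $f(t)=\mathcal M$. The maps $f(0)$ and $f(1)$ are completely positive, with $f(0)(I)=f(1)^*(I)=\lambda I$. Changing $\operatorname{Im}z$ only multiplies inputs and outputs by unitaries. Thus $\nu_\infty(f(iy))=\nu_1(f(1+iy))=\lambda$, and $\nu_q(\mathcal M)\le\lambda$. ∎

## IV. $\theta_{q,\alpha}$ is a homomorphism monotone

**Definition 5.** For a graph $S\subseteq\mathcal L(A)$ and a subspace $S_0=S_0^\dagger\subseteq\mathcal L(A)$, let
$$\begin{aligned}
\theta_{q,\alpha}(S)&=\min\{\nu_{q,\alpha}(\mathcal E):\mathcal E\text{ is an eraser of }S\},\\
\theta_{q,\alpha}(S,S_0)&=\inf\{\nu_{q,\alpha}(\mathcal M):\mathcal M\text{ agrees on }S+S_0\text{ with some eraser of }S\}.
\end{aligned}$$

Clearly $\theta_{q,\alpha}(S,S_0)\le\theta_{q,\alpha}(S)$, with equality when $S_0=\mathcal L(A)$. By Lemma 4, the cases $\alpha=2$ and $\alpha=1$ are
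$$\theta_q(S)=\min_{\mathcal E}\|\mathcal E\|_{q\to q},\qquad\theta_\Gamma(S)=\min_{\mathcal E}\|(\mathcal E\otimes\mathrm{id})(F)\|,$$
with both minima taken over erasers. Thus $\theta_\Gamma,\theta_1,\theta_2,\theta_\infty$ are semidefinite programs, and $\theta_\infty=\bar\vartheta$ by (4).

**Theorem 6.** Let $S,T$ be graphs, $1\le q\le\infty$ and $1\le\alpha\le2$.

1. If $S\to T$, then $\theta_{q,\alpha}(S)\le\theta_{q,\alpha}(T)$.
2. If $S\xrightarrow{*}T$, then $\theta_q(S)\le\theta_q(T)$.

*Proof.* Suppose $JSJ^\dagger\subseteq T\otimes\mathcal L(C)$, and let $\mathcal E$ be an eraser of $T$. Then $\mathcal E^J$ vanishes on $S$, and $\mathcal E^J-\mathrm{id}=(\mathcal E-\mathrm{id})^J\succeq0$. Part 1 follows from (N1).

For part 2, it now suffices to show $\theta_q(S)\le\theta_q(S\otimes\Lambda)$ for $\Lambda\succ0$ on a space $D$. Normalize so that $\|\Lambda\|_q=1$, and choose $\sigma\succeq0$ with $\|\sigma\|_{q'}=\operatorname{Tr}(\sigma\Lambda)=1$. Given an eraser $\mathcal E$ of $S\otimes\Lambda$, put
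$$\mathcal E'(X)=\operatorname{Tr}_D[(I\otimes\sigma)\,\mathcal E(X\otimes\Lambda)].$$
This construction is linear in $\mathcal E$, preserves complete positivity, and takes the identity to the identity. Also $\mathcal E'(S)=0$, so $\mathcal E'$ is an eraser of $S$. For all $X,Y$,
$$|\operatorname{Tr}[Y\mathcal E'(X)]|=|\operatorname{Tr}[(Y\otimes\sigma)\mathcal E(X\otimes\Lambda)]|\le\|\mathcal E\|_{q\to q}\|Y\|_{q'}\|X\|_q.$$
Hence $\|\mathcal E'\|_{q\to q}\le\|\mathcal E\|_{q\to q}$. ∎

**Proposition 7.**

1. If $S$ comes from a classical graph $G$, then $\theta_{q,\alpha}(S)=\bar\vartheta(G)$, the Lovász number of the complement of $G$. The same holds for $\theta_{q,\alpha}(S,S_0)$ if $S_0$ contains the diagonal matrices.
2. $\theta_{q,\alpha}(Q_n)=n^\alpha$.

*Proof.* Recall that $\bar\vartheta(G)$ is the least value of $\max_xZ_{xx}$ over matrices $Z\succeq\mathbf 1\mathbf 1^T$ that vanish on the edges of $G$. Entrywise multiplication by an optimal $Z$ is an eraser with $\nu_1=\nu_\infty=\bar\vartheta(G)$. By (5), this gives the upper bound.

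Conversely, let $\mathcal M$ agree with an eraser $\mathcal E$ on the diagonal matrices. The matrix $Z_{xy}=\langle x|\mathcal E(e_{xy})|y\rangle$ is a principal submatrix of the Choi matrix of $\mathcal E$, and so it is feasible. Moreover $Z_{xx}=\langle xx|\widehat{\mathcal M}|xx\rangle\le\nu_\Gamma(\mathcal M)$. By (5), this proves part 1.

The eraser $n\mathcal D$ has $\nu_\Gamma=n$ and $\nu_q=n^2$. So $\theta_{q,\alpha}(Q_n)\le n^\alpha$ by (I1).

Every eraser of $Q_n$ satisfies $\mathcal E=\mathcal E\mathcal D/n$, and hence $\operatorname{Tr}\mathcal E(I)=n\operatorname{tr}\mathcal E\ge n^3$. The seminorm $|\operatorname{Tr}\mathcal M(I)|$ is at most $n\nu_\infty(\mathcal M)$ and at most $n\nu_1(\mathcal M)$. It equals $|\operatorname{Tr}(\mathcal M\otimes\mathrm{id})(F)|$, so it is also at most $n^2\nu_\Gamma(\mathcal M)$. Two applications of (I2) bound it by $n^{3-\alpha}\nu_{q,\alpha}(\mathcal M)$. Therefore $\nu_{q,\alpha}(\mathcal E)\ge n^\alpha$. ∎

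Dense coding gives $K_4\xrightarrow{*}Q_2$, so part 2 of Theorem 6 does not extend to any $\alpha<2$.

## V. Products and cost rates

Multiplicativity rests on the following dual formula, proved in Appendix A.

**Lemma 8.** The number $\theta_{q,\alpha}(S,S_0)$ is the maximum of $\operatorname{tr}\mathcal W$ over superoperators $\mathcal W,\mathcal Z$ with ranges in $S+S_0$ such that
$$\mathcal W\succeq0,\qquad\nu_{q,\alpha}^\circ(\mathcal Z)\le1,\qquad\operatorname{ran}(\mathcal W-\mathcal Z)\subseteq S.$$

**Theorem 9.** Let $\theta=\theta_{q,\alpha}$. For all graphs $S,S'$ and all self-adjoint subspaces $S_0,S_0'$,
$$\begin{aligned}
\theta\big((S,S_0)\boxtimes(S',S_0')\big)&=\theta(S,S_0)\,\theta(S',S_0'),\\
\theta(S*S')&=\theta(S)\,\theta(S'),\\
\theta(S\vee S')&=\theta(S)+\theta(S').
\end{aligned}$$

*Proof.* Put $U=S+S_0$ and $U'=S'+S_0'$. The strong product has graph $S''=S\otimes U'+U\otimes S'$, and its two components sum to $U\otimes U'$.

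Suppose $\mathcal M,\mathcal M'$ agree on $U,U'$ with erasers $\mathcal E,\mathcal E'$. Then $\mathcal E\otimes\mathcal E'$ is an eraser of $S''$, and it agrees with $\mathcal M\otimes\mathcal M'$ on $U\otimes U'$. By (N2), this gives "$\le$" in the first identity.

Next, tensor optimal solutions from Lemma 8. The map
$$\mathcal W\otimes\mathcal W'-\mathcal Z\otimes\mathcal Z'=(\mathcal W-\mathcal Z)\otimes\mathcal W'+\mathcal Z\otimes(\mathcal W'-\mathcal Z')$$
has range in $S''$. By the dual half of (N2), the tensor products are feasible, which gives "$\ge$". Taking $S_0=\mathcal L(A)$ and $S_0'=\mathcal L(A')$ gives the second identity.

For the third, take optimal erasers $\mathcal E,\mathcal E'$ and $0<p<1$. By (3), applied to the projectors onto $A$ and $A'$, the map $p^{-1}\mathcal E\oplus(1-p)^{-1}\mathcal E'$ dominates the identity. It is therefore an eraser of $S\vee S'$. Choosing $p=\theta(S)/(\theta(S)+\theta(S'))$ and using (N3) gives "$\le$".

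Conversely, let $\mathcal E$ be an eraser of $S\vee S'$, with Kraus operators $a_0=I,a_1,\dots,a_r$. Let $V\subseteq\mathbb C^{r+1}$ be spanned by the vectors $(\langle u|a_k|v\rangle)_k$ with $u,v\in A$. Define $V'$ likewise using $A'$. Since $\mathcal E(|v\rangle\langle v'|)=0$ for $v\in A$ and $v'\in A'$, we have $V\perp V'$.

Let $c,c'$ be the projections of $(1,0,\dots,0)$ onto $V,V'$. Then $\|c\|^2+\|c'\|^2\le1$. If $J$ is the inclusion of $A$ in $A\oplus A'$, then
$$\sum_k\bar c_kJ^\dagger a_kJ=J^\dagger a_0J=I_A.$$
By (3), $\|c\|^2\mathcal E^J$ is an eraser of $S$, so $\theta(S)\le\|c\|^2\nu_{q,\alpha}(\mathcal E)$. Adding the corresponding inequality for $S'$ gives "$\ge$". ∎

Thus every $\theta_{q,\alpha}$ lies in the unassisted asymptotic spectrum, and every $\theta_q$ lies in the assisted one. We now obtain the bound on block codes.

**Theorem 10.** Consider any source, with $(S,S_0)$ given by (2), and any channel, with graph $T$. If $m$ source instances can be sent with $n$ channel uses and free entanglement, then
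$$\theta_q(S,S_0)^m\le\theta_q(T)^n\qquad\text{for all }1\le q\le\infty.\tag{6}$$
If no entanglement is used, the same inequality holds for every $\theta_{q,\alpha}$. Furthermore:

1. If $I\in S_0$, then $\theta_\infty(S,S_0)=\bar\vartheta(S)$. So (6) contains [1, Theorem 24].
2. Let $\rho=\operatorname{Tr}_{BC}(JJ^\dagger)/r$ be Alice's average state. Every Hermitian $X\in S$ with $-\rho\preceq X\preceq\rho$ satisfies $\theta_1(S,S_0)\ge1+\|X\|_1$. In particular, $\theta_1(S,S_0)>1$ whenever $S\ne0$.

*Proof.* For each parameter $\theta$ in question, Theorems 6 and 9 give
$$\theta(S,S_0)^m=\theta\big((S,S_0)^{\boxtimes m}\big)\le\theta(S_m)\le\theta(T^{*n})=\theta(T)^n.$$

Now let $\mathcal M$ agree with an eraser $\mathcal E$ on $S+S_0$. If $I\in S_0$, then $\nu_\infty(\mathcal M)\ge\|\mathcal E(I)\|\ge\bar\vartheta(S)$. This proves part 1.

For part 2, note that $\rho\in S_0$ and $\rho\pm X\succeq0$. Hence
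$$\mathcal M(\rho)=\mathcal E(\rho\pm X)\succeq\rho\pm X.$$
An operator dominating both $X$ and $-X$ has trace at least $\|X\|_1$. So $\nu_1(\mathcal M)\ge\operatorname{Tr}\mathcal M(\rho)\ge1+\|X\|_1$. By (2), every element of $S$ is supported on the support of $\rho$. Thus a small multiple of any nonzero Hermitian element of $S$ can serve as $X$. ∎

The same argument, with $K_k$ in place of $S_m$, gives the capacity bounds
$$C_0(T)\le\log\theta_\Gamma(T),\qquad C_0^*(T)\le\inf_q\log\theta_q(T).\tag{7}$$

One might try to handle a source with $I\notin S_0$ by applying (1) directly to long blocks. The next example shows that this can give a zero bound on the cost rate while (6) is nearly tight.

**Proposition 11.** For each $k\ge1$ there is a source of two pure states with $\bar\vartheta(S_m)\le3$ for all $m$, whose entanglement assisted cost rate over a noiseless classical bit channel lies between $\log(2-\frac2{k+2})$ and $1$.

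*Proof.* Give $A$ the basis $|0\rangle$, $|\pm,j\rangle$ with $1\le j\le k$. Give $B$ the basis $|0\rangle,|1\rangle,|\pm,j\rangle$. For $i=0,1$, take
$$|\psi_i\rangle\propto2|0\rangle|i\rangle+\sum_j\big(|+,j\rangle|+,j\rangle+(-1)^i|-,j\rangle|-,j\rangle\big).$$
Then $S_0=\mathbb C\rho$ and $S=\mathbb CX$, where
$$\rho=\frac{\operatorname{diag}(4,I_k,I_k)}{2k+4},\qquad X=\frac{\operatorname{diag}(0,I_k,-I_k)}{2k+4}.$$
Theorem 10 gives the lower bound on the cost rate.

The unitary that fixes $|0\rangle$ and exchanges $|+,j\rangle$ with $|-,j\rangle$ anticommutes with $X$. If $P_1,P_2$ are its spectral projectors, then $\sum_c|c\rangle\otimes P_c$ is a homomorphism $S\to K_2$. This gives the upper bound.

It remains to bound $\bar\vartheta(S_m)$. Each basis vector $b$ of $A^{\otimes m}$ has a sign pattern $y\in\{0,\pm1\}^m$, with some number $w$ of nonzero coordinates. An element of $S_m$ is diagonal, with entries $f(y)=4^{-w}g(y)$ for a multilinear polynomial $g$ with $g(0)=0$.

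Let $y^{[j]}$ keep the first $j$ nonzero coordinates of $y$ and set the rest to zero. Let $y^{(j)}$ be $y^{[j]}$ with its last nonzero coordinate negated. Multilinearity gives $g(y^{[j]})=2g(y^{[j-1]})-g(y^{(j)})$, and therefore
$$f(y)=-\sum_{j=1}^w2^{j-w}f(y^{(j)}).$$
For each $b$, choose basis vectors $b_j$ with patterns $y^{(j)}$. Then
$$\mathcal E(Y)=Y+\sum_b|b\rangle\langle b|\sum_{j=1}^w2^{j-w}\langle b_j|Y|b_j\rangle$$
is an eraser of $S_m$, and $\|\mathcal E(I)\|\le3$. ∎

## VI. No exponent $q$ can be omitted

Stahlke studied channels with graph $Q_n\otimes\Lambda$, where $\Lambda$ is positive. We use a similar product with an indefinite second factor.

We will also compare with the no-signalling assisted zero-error capacity $C_{0,\mathrm{NS}}$, which is an upper bound on $C_0^*$. Duan and Wang [19] proved the following; see also [11, Eqs. (3) and (5)]. Let a channel from $A$ to $B$ have Kraus operators $N_l$. Then $C_{0,\mathrm{NS}}\ge\log\operatorname{Tr}R$ whenever $R\in\mathcal L(A)$ and $W\in\mathcal L(A\otimes B)$ satisfy
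$$0\preceq W\preceq R\otimes I,\qquad\operatorname{Tr}_AW\preceq I,\qquad(R\otimes I-W)\sum_x|x\rangle\otimes N_l|x\rangle=0\quad\forall l.\tag{8}$$

**Theorem 12.** Fix $1\le q\le\infty$ and integers $n\ge3$, $k\ge2$. Let
$$H=\operatorname{diag}(1,\dots,1,-k^{1/q})\in\mathcal L(\mathbb C^{k+1}),\qquad T=K_n\otimes H.$$

1. $\theta_q(T)=2$ and $C_0^*(T)=1$.
2. For $p\ne q$, we have $\theta_p(T)>2$ and $\theta_p(T)\ge nr/(r+n-1)$, where $r=k^{|1/p-1/q|}$.
3. Every channel with graph $T$ has $C_{0,\mathrm{NS}}\ge\log\frac n{1+2n\kappa}$, where $\kappa=k^{(1/q-1)/2}$.

*Proof.* For $1\le p\le\infty$, write $H=aH_+-bH_-$ with $a=k^{1/p}$ and $b=k^{1/q}$. Here $H_\pm$ are the positive multiples of the two spectral projectors of $H$ with $\|H_\pm\|_p=1$. Let $\sigma_\pm$ be the positive multiples of the same projectors with $\|\sigma_\pm\|_{p'}=1$. Then $\operatorname{Tr}(\sigma_uH_v)=\delta_{uv}$ for signs $u,v$. For $x,y\in\mathbb C^2$,
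$$\|x_+H_++x_-H_-\|_p=\|x\|_p,\qquad\|y_+\sigma_++y_-\sigma_-\|_{p'}=\|y\|_{p'}.\tag{9}$$

*Part 1.* Take $p=q$, so that $a=b$. The completely positive map
$$\mathcal R(Y)=\operatorname{Tr}(\sigma_+Y)H_-+\operatorname{Tr}(\sigma_-Y)H_+$$
satisfies $\mathcal R(H)=-H$, and $\|\mathcal R\|_{q\to q}\le1$ by (9). Thus $\mathrm{id}\otimes(\mathrm{id}+\mathcal R)$ is an eraser of $T$. Lemma 4 and (N2) give $\theta_q(T)\le2$.

The isometry $|1\rangle\langle1|\otimes I+|2\rangle\langle2|\otimes\operatorname{sgn}H$ is a homomorphism $K_2\otimes|H|\to T$. So $K_2\xrightarrow{*}T$, and part 1 follows from (7).

*Part 2.* Let $\mathcal E$ be an eraser with $\|\mathcal E\|_{p\to p}=\lambda=\theta_p(T)$. For signs $u,v$, the $n\times n$ matrix with entries
$$\operatorname{Tr}\big[(e_{ji}\otimes\sigma_u)(\mathcal E-\mathrm{id})(e_{ij}\otimes H_v)\big]$$
is positive semidefinite. Let $L_{uv}$ be the mean of its diagonal entries and $O_{uv}$ the mean of its off-diagonal entries. Then $-L_{uv}/(n-1)\le O_{uv}\le L_{uv}$.

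For $i\ne j$ we have $\mathcal E(e_{ij}\otimes H)=0$, so $aO_{u+}-bO_{u-}=-\operatorname{Tr}(\sigma_uH)$. It follows that
$$a\le\frac{aL_{++}}{n-1}+bL_{+-},\qquad b\le aL_{-+}+\frac{bL_{--}}{n-1}.\tag{10}$$
The entries of the $2\times2$ matrix $I+L$ are the averages over $i$ of $\operatorname{Tr}[(e_{ii}\otimes\sigma_u)\mathcal E(e_{ii}\otimes H_v)]$. By (9), $\|I+L\|_{p\to p}\le\lambda$.

These conditions are symmetric in the two signs, so we may assume $a/b=r>1$. Substituting $L_{++}\le\lambda-1$ and $L_{+-}\le\lambda$ into (10) gives $\lambda\ge nr/(r+n-1)$.

If $p=\infty$, then (10) also gives $\lambda\ge1+L_{++}+L_{+-}\ge1+\min\{n-1,r\}>2$.

Suppose instead that $p<\infty$ and $\lambda\le2$. For $w=(a,b)^T$, (10) gives $(I+L)w\ge2w$ entrywise. Since $n\ge3$, some entry is strict unless $L_{++}=L_{--}=0$. So both of these vanish, and (10) yields the entrywise bound
$$I+L\ge\begin{pmatrix}1&r\\1/r&1\end{pmatrix}.$$
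The right side has norm $\|(r,1)\|_p\|(1/r,1)\|_{p'}$. This exceeds $2$, because Hölder's inequality is strict for these vectors when $r\ne1$. This contradiction proves part 2.

*Part 3.* On $D=\mathbb C^{k+1}$, put $\Lambda=\operatorname{diag}(1/k,\dots,1/k,\kappa)$ and $G=\operatorname{diag}(1,\dots,1,-\kappa)$, so that $\Lambda G=H/k$. Let $P_i$ project onto the subspace of $D\otimes B$ spanned by the vectors
$$\sum_j\Lambda^{1/2}|j\rangle\otimes N_l|i,j\rangle,$$
as $l$ varies. We suppress identities on $B$. Since $e_{ii'}\otimes H\in T$ for $i\ne i'$, we have $P_{i'}GP_i=0$ for $i\ne i'$.

Let $\xi=|j\rangle\otimes|\beta\rangle$ be a unit vector with $j\le k$. Put $x=\sum_iP_i\xi$ and $t=\langle\xi,x\rangle=\sum_i\|P_i\xi\|^2$. Then $\langle x,Gx\rangle\le t$ and $\|x\|^2\le nt$. Since $|\xi\rangle\langle\xi|\preceq G+\kappa I$, we get $t^2\le t+\kappa nt$. Hence $t\le1+n\kappa$.

For $j=k+1$ we use the trivial bound $t\le n$. Summing over $j$ with weights $\Lambda_{jj}$ gives
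$$\sum_i\operatorname{Tr}_D(\Lambda^{1/2}P_i\Lambda^{1/2})\preceq(1+2n\kappa)I.$$
Therefore
$$R=\frac{I_n\otimes\Lambda}{1+2n\kappa},\qquad W=\frac{\sum_ie_{ii}\otimes\Lambda^{1/2}P_i\Lambda^{1/2}}{1+2n\kappa}$$
satisfy (8), and $\operatorname{Tr}R\ge n/(1+2n\kappa)$. ∎

With entanglement, sending a classical bit over this channel has cost rate exactly $1$, and (6) certifies this. For $q<\infty$ and $k\to\infty$, the bound of [1] is at most $1/\log n+o(1)$. If also $q>1$, the same is true of every bound obtained by estimating $C_{0,\mathrm{NS}}$, including those of [10], [11].

## VII. Coding without entanglement

We compare $\theta_\Gamma$ with earlier upper bounds on $C_0$, writing each as a function of the trace-free graph $T$.

The parameter $\hat\theta(T)$ of [6] is the infimum of $\|\mathcal N^*(\sigma)^{-1}\|$. Here $\mathcal N$ is a channel with $N_i^\dagger N_j\in T^\perp$ for all $i,j$, and $\sigma$ is a density operator with $\mathcal N^*(\sigma)$ invertible. Taking $\sigma$ maximally mixed shows that $\hat\theta$ is at most the least output dimension of such a channel, which is the subcomplexity of [7].

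The Haemers bound $\mathcal H(T)$ of [8] is the least rank of a block matrix whose blocks lie in $T^\perp$ and whose diagonal blocks sum to $I$.

**Theorem 13.** For every graph $T\subseteq\mathcal L(\mathbb C^n)$ and every $q$,
$$\frac{\theta_q(T)}n\le\theta_\Gamma(T)\le\min\{\theta_q(T),\hat\theta(T)\}.$$
Moreover, $\theta_1(T)\le\hat\theta(T)^2$ and $\theta_\Gamma(T)\ge n/\sqrt{\dim T^\perp}$.

*Proof.* The bound $\theta_\Gamma\le\theta_q$ follows from (5). For an eraser $\mathcal E$, the two partial traces of $(\mathcal E\otimes\mathrm{id})(F)$ are $\mathcal E(I)$ and $\mathcal E^*(I)$. Both therefore have norm at most $n\nu_\Gamma(\mathcal E)$, and (5) gives $\theta_q\le n\theta_\Gamma$.

As a linear map, an eraser has rank at most $s=\dim T^\perp$ and trace at least $n^2$. Its Hilbert–Schmidt norm is thus at least $n^2/\sqrt s$. That norm equals $\|(\mathcal E\otimes\mathrm{id})(F)\|_2\le n\nu_\Gamma(\mathcal E)$, which proves the last claim.

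Now take $\mathcal N,\sigma$ as in the definition of $\hat\theta$. Put $h=\mathcal N^*(\sigma)$, $V=\sum_iN_i\otimes|i\rangle$ and $R=(\sigma^{1/2}\otimes I)Vh^{-1}$. Then $V$ is an isometry and $R^\dagger R=h^{-1}$. The Kraus operators $a_{kl}=R^\dagger(e_{kl}\otimes I)V$ define the map
$$\mathcal E(X)=\sum_{ij}\operatorname{Tr}(N_iXN_j^\dagger)\,h^{-1}N_i^\dagger\sigma N_jh^{-1},$$
which vanishes on $T$. We have $\sum_{kl}(\sigma^{1/2})_{kl}a_{kl}=I$ and $\|\sigma^{1/2}\|_2=1$. So $\mathcal E$ is an eraser by (3).

Writing $F_B$ for the swap of the two channel outputs, we have
$$\sum_{kl}a_{kl}\otimes a_{kl}^\dagger=(R^\dagger\otimes V^\dagger)(F_B\otimes I)(V\otimes R).$$
Hence $\nu_\Gamma(\mathcal E)\le\|R\|^2=\|h^{-1}\|$, and $\theta_\Gamma\le\hat\theta$.

If $X$ is a density operator, so is the matrix $(\operatorname{Tr}N_iXN_j^\dagger)_{ij}$. Thus $\operatorname{Tr}\mathcal E(X)$ is a convex combination of numbers $\operatorname{Tr}(\sigma Nh^{-2}N^\dagger)$, where $N=\sum_jc_jN_j$ for a unit vector $c$. Each such $N$ is a contraction. So $\nu_1(\mathcal E)\le\|h^{-1}\|^2$, and $\theta_1\le\hat\theta^2$. ∎

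The improvement is large for typical dense graphs. Let $n\ge2$, $1\le d\le n^2-2$ and $s=n^2-d$. A *random graph of dimension $d$* is the complex span $T$ of a uniformly random $d$-dimensional real subspace of the trace-free Hermitian $n\times n$ matrices. Its *density* is $d/n^2$.

Let $\Pi$ be the Hilbert–Schmidt projection onto $T$, and put
$$\delta=\frac d{n^2-1},\qquad\Delta=\Pi-\delta\,(\mathrm{id}-\mathcal D/n).$$
The following estimate is proved in Appendix B.

**Lemma 14.** There is an absolute constant $c_1$ such that, for $\eta=c_1\sqrt{ds}/n^2$, with probability at least $1-2\cdot4^{-n}$,
$$\nu_\Gamma(\Delta)\le\eta\qquad\text{and}\qquad-\eta\mathcal D\preceq\Delta\preceq\eta\mathcal D.$$

**Theorem 15.** There is an absolute constant $c$ with the following property. With probability at least $1-2\cdot4^{-n}$, a random graph $T$ of dimension $d$ satisfies
$$\sqrt{1+d/s}\le\theta_\Gamma(T)\le1+c\sqrt{d/s},$$
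and, for all $q$,
$$\theta_q(T)\ge\frac nc\sqrt{d/s},\qquad\hat\theta(T)^2\ge\frac nc\sqrt{d/s},\qquad\mathcal H(T)>\frac d{2n}.$$

*Proof.* Assume the conclusions of Lemma 14. The map $\Delta$ acts on $T$ as multiplication by $1-\delta$. Hence
$$\mathrm{id}+\frac{\eta\mathcal D-\Delta}{1-\delta}$$
is an eraser of $T$. We have $\nu_\Gamma(\mathrm{id})=\nu_\Gamma(\mathcal D)=1$ and $1-\delta\ge s/(2n^2)$. So this eraser has $\nu_\Gamma\le1+4c_1\sqrt{d/s}$. The lower bound on $\theta_\Gamma$ is in Theorem 13.

Next put $\gamma=\eta+\delta/n$. The map $\mathcal W=\Pi+\gamma\mathcal D=\delta\,\mathrm{id}+\Delta+\eta\mathcal D$ is completely positive. Every eraser $\mathcal E$ satisfies $\mathcal E\Pi=0$, so
$$d\le\operatorname{tr}\mathcal W\le\operatorname{tr}(\mathcal E\mathcal W)=\gamma\operatorname{Tr}\mathcal E(I)\le\gamma n\|\mathcal E\|_{q\to q}.$$
Since $ds\ge n^2/2$, we have $\gamma n\le(c_1+\sqrt2)\sqrt{ds}/n$. This gives the bound on $\theta_q$. Theorem 13 then gives the bound on $\hat\theta$.

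Finally, let $k=\lfloor d/(2n)\rfloor$. It suffices to show that almost surely $T^\perp$ contains no nonzero matrix of rank at most $k$. For $k\ge1$, these matrices form a complex projective variety of dimension $k(2n-k)-1<d$, which does not contain $I$.

We may generate $T$ by $d$ independent Gaussian trace-free Hermitian matrices $g_i$. For any fixed $X\notin\mathbb CI$, almost surely $\operatorname{Tr}(g_iX)\ne0$. Thus each successive hyperplane $\operatorname{Tr}(g_iX)=0$ almost surely contains no irreducible component of the current intersection, and so lowers its dimension. After $d$ steps the intersection is empty. ∎

For $d=\lfloor n^2/2\rfloor$, (7) gives $C_0(T)=O(1)$ with high probability. The bounds $\log\bar\vartheta$ and $\log\mathcal H$ are then at least $\log n-O(1)$, and $\log\hat\theta$ is at least $\frac12\log n-O(1)$.

## VIII. Conclusion

The quantum Lovász number is one member of a family of explicit multiplicative monotones that agree on classical graphs. The other members extend the cost rate bound to all sources. They can also improve it by unbounded factors, both with and without entanglement. We leave the following questions open.

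- Can Vrana's extensions with $\alpha>2$ be made explicit? They would give further bounds on the transmission of quantum information.
- Can $\theta_{q,\alpha}$ be computed efficiently for $1<\alpha<2$?
- Does every multiplicative, entanglement assisted monotone extending the Lovász number lie between $\inf_q\theta_q$ and $\sup_q\theta_q$?
- Do the classical families of [12], [13] have non-commutative extensions that carry a similar exponent $q$?
- Is the unassisted zero-error capacity of a random graph of density $1/2$ actually zero?

## Appendix A. Duality

*Proof of Lemma 8.* Write $\nu=\nu_{q,\alpha}$, $U=S+S_0$ and $\theta=\theta_{q,\alpha}(S,S_0)$. If $\mathcal M$ agrees with an eraser $\mathcal E$ on $U$, and $\mathcal W,\mathcal Z$ are feasible, then
$$\operatorname{tr}\mathcal W\le\operatorname{tr}(\mathcal E\mathcal W)=\operatorname{tr}(\mathcal E\mathcal Z)=\operatorname{tr}(\mathcal M\mathcal Z)\le\nu(\mathcal M).$$
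It remains to attain the value $\theta$. If $\theta=0$, take $\mathcal W=\mathcal Z=0$.

Otherwise, separate the convex set $\mathcal K$ of feasible $\mathcal M$ from the open $\nu$-ball of radius $\theta$. This gives $\mathcal Z$ with $\nu^\circ(\mathcal Z)=1$ and $\operatorname{Re}\operatorname{tr}(\mathcal M\mathcal Z)\ge\theta$ on $\mathcal K$.

The set $\mathcal K$ and the norm $\nu$ are invariant under $\#$, and $\operatorname{tr}(\mathcal M^\#\mathcal Z^\#)=\overline{\operatorname{tr}(\mathcal M\mathcal Z)}$. Averaging $\mathcal Z$ with $\mathcal Z^\#$, we may assume $\mathcal Z=\mathcal Z^\#$ and $\nu^\circ(\mathcal Z)\le1$.

The set $\mathcal K$ is also invariant under adding any map that vanishes on $U$. All such maps therefore pair to zero with $\mathcal Z$, which means that $\operatorname{ran}\mathcal Z\subseteq U$.

Now minimize $\operatorname{tr}(\mathcal E\mathcal Z)$ over erasers. This is a semidefinite program on the real space of maps $\mathcal E=\mathcal E^\#$ that vanish on $S$. Its value is at least $\theta$, and $(\dim A+1)\mathcal D$ is strictly feasible. For Hermiticity-preserving maps, $\operatorname{tr}(\mathcal M\mathcal W)$ is the inner product of the Choi matrices of $\mathcal M$ and $\mathcal W^*$. So the completely positive cone is self-dual for this pairing.

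Strong duality now gives $\mathcal W\succeq0$ such that
$$\operatorname{tr}(\mathcal E\mathcal Z)-\operatorname{tr}\big((\mathcal E-\mathrm{id})\mathcal W\big)\ge\theta$$
throughout that real space. Hence $\operatorname{tr}\mathcal W\ge\theta$, and $\operatorname{tr}(\mathcal E(\mathcal Z-\mathcal W))=0$ on the space. Since $S=S^\dagger$, the complex span of the space consists of all maps that vanish on $S$. Thus $\operatorname{ran}(\mathcal W-\mathcal Z)\subseteq S$, and so $\operatorname{ran}\mathcal W\subseteq U$. ∎

## Appendix B. Random subspaces

We use Gaussian comparison and a moment estimate of the kind found in [20], [21].

*Proof of Lemma 14.* Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in the real space of trace-free Hermitian matrices, which has dimension $N=n^2-1$. Let $T$ be their span, and put $\mathcal G(X)=\sum_ig_i\operatorname{Tr}(g_iX)$. Orthogonal invariance and a comparison of traces give
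$$\mathbb E[\mathcal G\mid T]=N\Pi,\qquad\mathbb E\mathcal G=d(\mathrm{id}-\mathcal D/n).$$
So $N\Delta=\mathbb E[\mathcal G-\mathbb E\mathcal G\mid T]$.

For a random matrix $M$, write $\|M\|_{L}=(\mathbb E\|M\|^{2n})^{1/(2n)}$. We have $(\mathcal G\otimes\mathrm{id})(F)=\sum_ig_i\otimes g_i$. Let $g_i'$ be independent copies of the $g_i$. Jensen's inequality gives
$$N\|(\Delta\otimes\mathrm{id})(F)\|_L\le\Big\|\sum_i(g_i\otimes g_i-g_i'\otimes g_i')\Big\|_L\le2\Big\|\sum_ig_i\otimes g_i'\Big\|_L.$$
The second step substitutes $(g_i\pm g_i')/\sqrt2$ for $g_i,g_i'$, which preserves the joint law.

By Jensen's inequality again, we may replace $g_i,g_i'$ on the right by independent standard Gaussian Hermitian matrices $u_i,v_i$, of which they are the trace-free parts.

For a word $w\in\{1,\dots,d\}^{2n}$, let $m(w)=\mathbb E\operatorname{Tr}(u_{w_1}\cdots u_{w_{2n}})$. Wick's formula writes $m(w)$ as a sum over the pairings of the $2n$ positions that join equal letters. The weight of a pairing is positive and does not depend on $w$. With $\mu=\mathbb E\operatorname{Tr}u_1^{2n}$, it follows that $0\le m(w)\le\mu$ and $\sum_wm(w)=d^n\mu$. Hence
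$$\mathbb E\operatorname{Tr}\Big(\sum_iu_i\otimes v_i\Big)^{2n}=\sum_wm(w)^2\le d^n\mu^2.$$

The standard estimate $\mathbb E\|u_1\|=O(\sqrt n)$ and Gaussian concentration give $\mu\le(c_0n)^n$ for an absolute constant $c_0$. Therefore
$$\|(\Delta\otimes\mathrm{id})(F)\|_L\le\frac{2c_0n\sqrt d}N\le\frac{3c_0\sqrt d}n.$$
The same bound holds for the Choi matrix of $\Delta$. The only change is a transpose on each second tensor factor, and $v_i^T$ has the same law as $v_i$.

Replacing $T$ by its orthogonal complement in $Q_n$ changes $\Delta$ to $-\Delta$ and $d$ to $s-1$. So in both bounds we may replace $d$ by $\min\{d,s\}\le2ds/n^2$.

Take $c_1=6\sqrt2\,c_0$. By Markov's inequality, each of the two operator norms exceeds $\eta$ with probability at most $4^{-n}$. The Choi matrix of $\Delta$ is Hermitian and that of $\mathcal D$ is the identity, so the lemma follows. ∎
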